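\documentclass[12pt,leqno]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\T}{\mathbb T}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[Periodic duality]{Periodic duality in the prediction of stationary sequences with disconnected spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract.}
Let two distributions on the circle have disjoint closed supports, and suppose that the product of their sequences of Fourier coefficients is zero. We prove that the supports of these sequences are separated by a periodic set, whose period depends only on the distance between the supports of the distributions. For stationary sequences with disjoint closed spectra this is a duality relation between an arbitrary observation set and its complement. We deduce that the Fourier coefficients of a distribution supported by a compact set $K$ vanish only on arithmetic progressions and on a further set whose Beurling--Malliavin density is at most the normalized measure of $K$. Consequently, a multivariate stationary sequence is predicted without error from a subset $S$ of the past if the measure of its closed spectrum is less than the infimum of the lower relative densities of $S$ in arithmetic progressions. This threshold is exact whenever the counting functions of $S$ in progressions are linear up to $O(N/\log^2N)$.

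\section{{\bf Introduction}}

The duality method of {\sc T.~Nakazi} \cite{N} and of {\sc A.~G.~Miamee} and {\sc M.~Pourahmadi} \cite{MiP} compares prediction from a set $S\subseteq\Z$ for a spectral density $w$ with prediction from the complement of $S$ for the density $w^{-1}$. {\sc M.~Frank} and {\sc L.~Klotz} \cite{FK} developed it for multivariate processes, and they observed that it is hard to justify for a general set $S$. When $w$ vanishes on part of the circle, even the most basic question becomes difficult: does the sequence have zero prediction error? {\sc Klotz} and {\sc C.~M\"adler} \cite{KM} treat such densities and express the answer through the existence of a function which lives on the spectrum and whose Fourier coefficients vanish on $S$.

For a spectrum consisting of one arc, {\sc A.~Beurling} and {\sc P.~Malliavin} \cite{BM} showed that the critical length of the arc is a density of $S$. For disconnected spectra there is {\sc H.~J.~Landau}'s necessary condition for stable sampling \cite{L}, but density alone no longer decides the question, cf.~\cite{OU2}. For example, a spectrum made of two short antipodal arcs admits sequences whose even and odd terms are uncorrelated. Special sets which work for all compact spectra up to the critical measure were constructed by {\sc A.~Olevskii} and {\sc A.~Ulanovskii} \cite{OU} and by {\sc B.~Matei} and {\sc Y.~Meyer} \cite{MM}; see also the recent paper \cite{BFLT}. In cyclic groups of prime order every set has the analogous property by Chebotar\"ev's theorem, cf.~\cite{T}, and for prime power order it is equivalent to equidistribution in residue classes \cite{OSW}.

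Here we show that on $\Z$ the failure of the density criterion is always due to arithmetic progressions. The observation set is arbitrary. It need not be random or uniformly dense, and it may lie on a half-line and have long gaps. The source of the result is a duality theorem for two sequences with disjoint closed spectra, one observed on $S$ and the other off $S$. There is a modulus $p$, depending only on the distance between the spectra, such that on each residue class modulo $p$ at least one of the two sequences is completely determined by its observations.

Section two collects notation and three elementary lemmas. The duality theorem and a quantitative version of it are stated in Section three and proved in Sections four and five. The proof is by compactness and gives no explicit bound for $p$.

In Section six we describe the zeros of the Fourier coefficients of a distribution with support in a compact set $K$. Outside arithmetic progressions of zeros, their Beurling--Malliavin density is at most the measure of $K$. This carries the classical density bound from one arc over to all compact sets. It also carries the density form of the Skolem--Mahler--Lech theorem (cf.~\cite{Be}), for recurrences with unimodular roots, from finite spectra over to all closed null sets. Section seven treats prediction from an incomplete past. There we obtain a sufficient condition for every $S$, and the exact critical measure of the spectrum when $S$ is regularly distributed in each progression.

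Some of our tools are borrowed. The way from a spectral gap to periodicity, through the fact that a finite window determines a whole sequence, goes back to {\sc G.~Szeg\H o} and {\sc H.~Helson} \cite{H}. Lemma \ref{rigid} adapts the form which {\sc A.~Borichev}, {\sc M.~Sodin} and {\sc B.~Weiss} \cite{BSW} gave it for finitely valued processes. Our sequences take arbitrary values, and it is their supports that turn out to be periodic. We also use weighted Fekete points and {\sc H.~Furstenberg}'s correspondence principle \cite{Fu}.

\section{{\bf Preliminaries}}

Let $\T=\mathbb R/2\pi\Z$, let $\lambda$ be its normalized Haar measure, and put $e_n(t)=e^{int}$ and $\sinc x=(\sin x)/x$. For a distribution $\nu$ on $\T$ we write $\hat\nu(n)=\nu(e_n)$. A \emph{progression} is a set $j+p\Z$ with $p\in\N$. A set $B\subseteq\Z$ is \emph{$p$-periodic} if $B+p=B$. We put $d(B)=\lim_{L\to\infty}|B\cap[-L,L]|/2L$ when the limit exists.

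A sequence of disjoint finite intervals $I_k\subset\Z$ is a \emph{long family} if $|I_k|\to\infty$ and
\[
 \sum_k\frac{|I_k|^2}{1+\max_{n\in I_k}n^2}=\infty .
\]
The \emph{Beurling--Malliavin density} $d^*(S)$ is the supremum of all $a$ such that $|S\cap I_k|\ge a|I_k|$ on some long family. It is at least the upper density of $S$ on either half-line.

Let $\mu$ be the matrix-valued spectral measure of a $q$-variate weakly stationary sequence. Its closed support is called the \emph{spectrum}. As in \cite{FK}, the spectral domain $L^2(\mu)$ is a left Hilbert module over the $q\times q$-matrices. Let $\cM_\mu(S)$ be the closed submodule generated by the $e_n$, $n\in S$, regarded as multiples of the identity matrix. The value at time $n$ is predicted without error from $S$ exactly when $e_n\in\cM_\mu(S)$. If $G\perp\cM_\mu(S)$, the entries of $d\mu\,G^*$ are complex measures on the spectrum whose coefficients vanish on $S$. We call them the \emph{annihilators} of $(\mu,S)$. Thus $e_n\in\cM_\mu(S)$ if and only if $\hat\nu(n)=0$ for every annihilator $\nu$.

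Throughout, $0<\eps\le1$. A bounded sequence $g$ \emph{has gap $\eps$} if the distribution $\check g=\sum g(m)e_m$ vanishes on $(-\eps,\eps)$. This property is invariant under translation of $g$. We use two standard facts.

\begin{itemize}
\item[(G1)] Let $g_k\to g$ pointwise and boundedly. If all $g_k$ have gap $\eps$, or if they are finitely supported and $\check g_k\to0$ uniformly on $(-\eps,\eps)$, then $g$ has gap $\eps$.
\item[(G2)] Let $g$ have gap $\eps$ and let $\phi$ be entire of exponential type $\eps'<\eps$. Assume that $\phi(x)=O(x^{-2})$ on $\mathbb R$, or that $g\in\ell^2$ and $\phi\in L^2(\mathbb R)$. Then $g\phi$ has gap $\eps-\eps'$, and $\sum g(m)\phi(m)=0$.
\end{itemize}

If $Z$ consists of $N$ integers and $n\in\Z\setminus Z$, and if $N\le\gamma L$ and $0<\gamma\le a$, then
\begin{equation}\label{fact}
 \prod_{z\in Z}|n-z|\ge\frac{N!}{2^N},\qquad
 \frac{(aL)^N}{N!}\le\Big(\frac{ea}{\gamma}\Big)^{\gamma L}.
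\end{equation}

\begin{lemma}\label{extra}
There are $\delta\in(0,1/2)$, $c>0$ and $L_0$, depending only on $\eps$, with the following property. Let $|g|\le1$, let $g$ have gap $\eps$, and let $L\ge L_0$ be real. If $g$ has at most $\delta L$ non-zero terms in $[-L,L]$, then
\[
 |g(n)|\le e^{-cL}\qquad\text{for }|n|\le(1+\delta)L .
\]
In particular, if a set $B$ has a density and contains the support of a non-zero sequence with gap $\eps$, then $d(B)\ge\delta/2$.
\end{lemma}

\begin{proof}
Choose $\delta$ with $14\delta<\eps$ and $6\delta\log(8/\delta)<\eps\sqrt\delta/4$. Put $L'=(1+2\delta)L$ and fix $n$. Let $Z$ be the set of all $m\ne n$ with $|m|\le L'$ and $g(m)\ne0$. For large $L$ we have $N=|Z|\le6\delta L$, and
\[
 \phi(x)=\cos\Big(\frac\eps2\sqrt{x^2-L'^2}\Big)\,\sinc(x/L')^{N+2}\prod_{z\in Z}(x-z)
\]
is entire of type at most $\eps/2+7\delta<\eps$. For real $x$ with $|x|\ge L'$ we have $|\phi(x)|\le(2L')^N(L'/x)^2$. Since $L'^2-n^2\ge\delta L^2$,
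\[
 |\phi(n)|\ge\tfrac12e^{\eps\sqrt\delta L/2}\,2^{-N-2}\,N!\,2^{-N}.
\]
By (G2), $g(n)\phi(n)=-\sum_{|m|>L'}g(m)\phi(m)$. Hence
\[
 |g(n)|\le32L'e^{-\eps\sqrt\delta L/2}\frac{(8L')^N}{N!}
 \le32L'e^{-\eps\sqrt\delta L/2}(8/\delta)^{6\delta L},
\]
which gives the first assertion. The second follows by letting $L\to\infty$.
\end{proof}

For a finite set $X\subset\Z$ and $x\in X$ let
\[
 \ell_x(z)=\prod_{y\in X\setminus\{x\}}\frac{z-y}{x-y},\qquad
 \Sigma(x)=\sum_{y\in X\setminus\{x\}}\frac1{x-y}.
\]
Let $v\ge0$ be finitely supported and positive at $N$ points at least. A \emph{Fekete set of size $N$ for $v$} is a set $X$ of $N$ integers which maximizes $\prod_{x\in X}v(x)\prod_{x,y\in X,\,x<y}(y-x)$. Exchanging one point shows that
\begin{equation}\label{fekete}
 |\ell_x(m)|\,v(m)\le v(x),\qquad x\in X,\ m\in\Z .
\end{equation}

\begin{lemma}\label{lagr}
For every finite $X\subset\Z$ we have $\sum_{x\in X}\Sigma(x)^2\le\pi^2|X|$. If $x\in X$ and $m\notin X\setminus\{x\}$ is an integer with $|m-x|\le H$, then
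\[
 \big|\log|\ell_x(m)|\big|\le H|\Sigma(x)|+C_H ,
\]
where $C_H$ depends only on $H$.
\end{lemma}

\begin{proof}
The first assertion is Hilbert's inequality for the indicator of $X$. Further, $\log|\ell_x(m)|-(m-x)\Sigma(x)$ is the sum of the numbers $\log|1+s|-s$ with $s=(m-x)/(x-y)$. Those with $|x-y|\ge2H$ are bounded in modulus by $s^2$. There are at most $4H$ others, and each is bounded in terms of $H$.
\end{proof}

The last lemma is a variant of Beurling's gap theorem, cf.~\cite{Ko}.

\begin{lemma}\label{beur}
Let $g\in\ell^2$ have gap $\eps$ and let $c>0$. If $|g|\le e^{-c|I|}$ on each interval $I$ of a long family, then $g=0$.
\end{lemma}

\begin{proof}
The function $\Gamma(z)=\sum g(m)/(z-m)$ is bounded for $\operatorname{Im}z\ge1$. Let $L=|I|$ and $\chi(z)=\sinc(\eps z/2L)^L$. Applying (G2) to $x\mapsto(1-\chi(z-x))/(z-x)$ we get
\[
 \Gamma(z)=\sum_m g(m)\frac{\chi(z-m)}{z-m}.
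\]
Let $z=x+i$, where $x$ is in the middle third of the convex hull of $I$. Then $|\chi(z-m)|\le e^{\eps/2}$ for all $m$, and $|\chi(z-m)|\le(\sinc(\eps/8)+O(1/L))^L$ for $m\notin I$. So $|\Gamma(x+i)|\le e^{-c'L}$ for large $L$, with $c'>0$ independent of $I$. As the family is long, $\int\log|\Gamma(x+i)|\,(1+x^2)^{-1}dx=-\infty$. Therefore $\Gamma=0$ and $g=0$.
\end{proof}

\section{{\bf Periodic duality}}

\begin{theorem}\label{sep}
For every $\eps$ there is $p\in\N$ with the following property. Let $\nu,\nu'$ be distributions on $\T$ whose supports have distance at least $\eps$, and let $\hat\nu(n)\hat\nu'(n)=0$ for all $n\in\Z$. Then on each residue class modulo $p$ one of $\hat\nu$ and $\hat\nu'$ vanishes identically.
\end{theorem}

\begin{corollary}\label{dual}
Let $\mu,\mu'$ be the spectral measures of two multivariate stationary sequences whose spectra have distance at least $\eps$, and let $p$ be as in Theorem \ref{sep}. For every $S\subseteq\Z$ there is a $p$-periodic set $B$ such that
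\[
 \cM_\mu(B)\subseteq\cM_\mu(S),\qquad
 \cM_{\mu'}(\Z\setminus B)\subseteq\cM_{\mu'}(\Z\setminus S).
\]
\end{corollary}

\begin{proof}
Let $B$ be the union of the classes modulo $p$ on which the coefficients of all annihilators of $(\mu,S)$ vanish. By Theorem \ref{sep}, the coefficients of every annihilator of $(\mu',\Z\setminus S)$ vanish on each remaining class.
\end{proof}

\begin{remark}\label{closed}
Mutual singularity cannot replace disjointness of the closed supports. Let $\alpha/\pi$ be irrational, let $\alpha'\notin\alpha\Z+2\pi\Z$, and let $\varphi_1,\varphi_2$ be non-zero smooth functions on $\T$ with $\varphi_1\varphi_2=0$. Then $\varphi_1(n\alpha)$ and $e^{in\alpha'}\varphi_2(n\alpha)$ are the coefficients of mutually singular discrete measures. Their product is zero, but neither vanishes on a progression.
\end{remark}

We shall derive Theorem \ref{sep} from a finite version, which is also needed in Section six. For $L\in\N$, two sequences $F,R$ of modulus at most one form an \emph{$(\eps,L)$-pair} if $R$ is supported in $[-L,L]$, $FR=0$, and
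\begin{equation}\label{pair}
 \Big|\sum_mR(m)F(m+h)e^{imt}\Big|\le e^{-\eps L},\qquad h\in\Z,\ -\eps\le t\le\eps .
\end{equation}

\begin{theorem}\label{finite}
For every $\eps$ there are $p\in\N$, $c\in(0,1]$ and $L_0$ such that each $(\eps,L)$-pair with $L\ge L_0$ satisfies
\[
 |R(m)F(m+h)|\le e^{-cL}\qquad\text{for all }m\in\Z,\ h\in p\Z,\ |h|\le cL .
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{sep}]
Convolve $\nu$ and $\nu'$ with a smooth function of small support which has no vanishing Fourier coefficient. Almost every small dilate of a non-negative bump function will do. We may thus assume that $\nu,\nu'$ are measures of norm at most one whose supports have distance at least $\eps/2$. Then $\overline{\hat\nu'}\,\hat\nu(\cdot+h)$ has gap $\eps/2$ for every $h$.

Put $\chi(m)=\sinc(\eps m/4L)^L$, $F=\hat\nu$ and $R=\overline{\hat\nu'}\,\chi\,1_{[-L,L]}$. By (G2), for $|t|<\eps/4$ the left side of (\ref{pair}) is at most $\sum_{|m|>L}|\chi(m)|$, which is exponentially small in $L$. So for large $L$ we have an $(\eps',L)$-pair, where $\eps'$ depends only on $\eps$. Apply Theorem \ref{finite} with fixed $m$ and $h\in p\Z$, and let $L\to\infty$. Since $\chi(m)\to1$, we obtain $\hat\nu'(m)\hat\nu(m+h)=0$.
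\end{proof}

The difficulty in Theorem \ref{finite} is that $F$ and $R$ may be large on different stretches, and on different residue classes within one stretch. Their ordinary local limits then carry no information. We shall divide $F$ by an envelope on each residue class and multiply $R$ by that envelope and by Lagrange polynomials. This produces non-trivial local limits. The next section shows that in such a limit the support of $F$ is unevenly distributed among finer residue classes. Section five shows that this cannot happen for all moduli.

\section{{\bf Stationary random sets}}

Let $\cF$ be a set of sequences of modulus at most one which contains $0$ and is closed under pointwise convergence. For $Q\subseteq\Z$ put
\[
 \cF_Q(m)=\max\{|\Phi(m)|:\Phi\in\cF,\ \Phi=0\text{ on }Q\},\qquad
 Q^{\cF}=\{m:\cF_Q(m)>0\}.
\]
The set $Q^\cF$ is disjoint from $Q$. By compactness $\cF_Q(m)$ is an upper semicontinuous function of $Q$, so $Q\mapsto Q^\cF$ is a Borel map.

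\begin{lemma}\label{rigid}
Let $\cF,\cR$ be two such sets, both invariant under translation by $p\Z$. Assume that $\Phi\Psi$ has gap $\eps$ for all $\Phi\in\cF$ and $\Psi\in\cR$. Let $D$ be a random subset of $\Z$ whose law is invariant under $p\Z$, and put $C=D^\cR$ and $\tilde D=C^\cF$. Then $\tilde D$ is almost surely periodic.
\end{lemma}

\begin{proof}
Take $\delta,c,L_0$ from Lemma \ref{extra}, and write $a=\cR_D$ and $b=\cF_C$. Call $m$ \emph{$L$-weak} if $a(m)$ or $b(m)$ lies in $(0,e^{-cL/2}]$. By the ergodic theorem, the set of $m$ for which $a(m)$ or $b(m)$ lies in $(0,1/k]$ almost surely has a density. This density decreases with $k$ and its expectation tends to zero. Hence, almost surely, there is an integer $N\ge L_0$ such that $[-2L,2L]$ contains at most $\delta L/2$ points that are $L$-weak, for every $L\ge N$.

Consider two outcomes, indexed by $1$ and $2$, which have this property with the same $N$ and for which $C_1$ and $C_2$ agree on $[-N,N]$. Let $Z=C_1\cap\tilde D_2$. Then $Z\cap[-N,N]=\emptyset$.

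Suppose that $L\ge N$ and $|Z\cap[-L,L]|\le\delta L$. If $\Psi\in\cR$ vanishes on $D_1$ and $\Phi\in\cF$ vanishes on $C_2$, then $\Phi\Psi$ is supported in $Z$. Lemma \ref{extra} yields
\begin{equation}\label{ab}
 a_1(n)b_2(n)\le e^{-cL},\qquad|n|\le(1+\delta)L .
\end{equation}
Every point of $Z$ in this range is therefore $L$-weak for one of the two outcomes, and there are at most $\delta L$ such points. So the supposition holds with $(1+\delta)L$ in place of $L$. By induction (\ref{ab}) holds for arbitrarily large $L$, whence $Z=\emptyset$.

Thus every member of $\cF$ that vanishes on $C_2$ also vanishes on $C_1$, and $\tilde D_2\subseteq\tilde D_1$. By symmetry $\tilde D_1=\tilde D_2$. It follows that $\tilde D$ takes only countably many values outside a null set. A value of positive probability has only finitely many translates by $p\Z$, so it is periodic.
\end{proof}

If $D\cap B$ has a density for every periodic set $B$, we put
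\[
 \osc_p(D)=\sup\{d(D\cap(B+h))-d(D\cap B):B\text{ periodic},\ h\in p\Z\}.
\]
For the random sets below these densities exist almost surely, by the ergodic theorem.

\begin{lemma}\label{model}
For every $\eps$ there is $\delta_0>0$ with the following property. Let $T$ be a homeomorphism of a compact metric space $\Omega$, let $p\in\N$, and let $\PP$ be an ergodic $T^p$-invariant probability measure. Let $f$ and $r_m$, $m\in\Z$, be continuous functions of modulus at most one, and let $\vartheta$ be continuous and real. Define $\theta_h$ for $h\in p\Z$ by $\theta_0=0$ and $\theta_{h+p}=\theta_h+\vartheta\circ T^h$. Assume that

{\rm(i)} for all $\omega\in\Omega$ and $h\in p\Z$ the sequence
\[
 m\longmapsto r_m(\omega)\,f(T^{m+h}\omega)\,e^{\theta_h(T^m\omega)}
\]
has gap $\eps$, and it is zero if $h=0$;

{\rm(ii)} neither $f$ nor $r_0$ vanishes $\PP$-almost everywhere.

\noindent
Then $D(\omega)=\{m:f(T^m\omega)\ne0\}$ satisfies $\osc_p(D(\omega))\ge\delta_0$ almost surely.
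\end{lemma}

\begin{proof}
We remove the exponential factor by means of multipliers and then apply Lemma \ref{rigid}. Write $f^\omega(m)=f(T^m\omega)$ and $r^{\omega,n}(m)=r_{m-n}(T^n\omega)$. By (i), each $r^{\omega,n}$ vanishes on $D(\omega)$.

\smallskip
\emph{Step 1. The mean growth.}
Let $J_0$ be the set of all $m$ such that $f\circ T^m$ is not almost everywhere zero and, for some $n$, $r_{m-n}\circ T^n$ is not almost everywhere zero. This set is $p$-periodic and contains $0$. Subtracting a constant from $\vartheta$ does not affect (i). We may therefore assume that the numbers $s_m=p^{-1}\int\vartheta\circ T^m\,d\PP$ have maximum zero on $J_0$. Put $J=\{m\in J_0:s_m=0\}$.

Fix a point $\omega_0$ of the support of $\PP$ which is generic for both $T^p$ and $T^{-p}$. Choose a real sequence $u$ with $u(m+p)-u(m)=\vartheta(T^m\omega_0)$. For some constant $A$,
\begin{equation}\label{u}
 u(m)=s_mm+o(|m|),\qquad|u(m+h)-u(m)|\le A|h|\quad(h\in p\Z).
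\end{equation}
For $n\in\Z$ and $h\in p\Z$ the sequence
\[
 G_{n,h}(m)=r^{\omega_0,n}(m)\,f^{\omega_0}(m+h)\,e^{u(m+h)-u(m)}
\]
has gap $\eps$ and is supported in $J_0$.

\smallskip
\emph{Step 2. Multipliers.}
Let $0<\gamma<1/(2p)$; this number will be fixed in Step 3. For a large integer $W$ put
\[
 N=\lfloor\gamma W\rfloor,\qquad\chi(x)=\sinc(\eps x/4W)^W,\qquad
 I^\pm=\{m\in J:|m\mp2W|\le W\}.
\]
For a real $p$-periodic function $\tau$ on $J$ define
\[
 v^\pm(m)=\chi(m\mp2W)\,e^{\pm(u(m)+\tau(m))}\,1_{I^\pm}(m).
\]
We claim that $\tau$, Fekete sets $X^\pm$ of size $N$ for $v^\pm$, and $j\in J\cap[0,p)$ can be chosen so that
\begin{equation}\label{share}
 |X^+\cap(j+p\Z)|\ge N/p,\qquad|X^-\cap(j+p\Z)|\ge N/p .
\end{equation}

Let $J$ consist of $p'$ classes, on which $\tau$ takes the values $\tau_1,\dots,\tau_{p'}$. Let $\Xi(\tau)$ be the logarithm of the Fekete maximum for $v^+$, minus $(N/p')\sum\tau_i$. This is a maximum of finitely many affine functions, and it does not change when a constant is added to $\tau$. Testing with sets inside a single class shows that $\Xi(\tau)\to\infty$ as $\max\tau-\min\tau\to\infty$. So $\Xi$ attains a minimum, and we fix $\tau$ there. The right derivative of $\Xi$ in each $\tau_i$ is non-negative. Hence for each class of $J$ some Fekete set for $v^+$ has at least $N/p'$ points in that class. Now choose any $X^-$, then a class containing at least $N/p'$ of its points, and then $X^+$. This proves the claim.

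For $x\in X^\pm$ let $\phi_x=\ell_xv^\pm/v^\pm(x)$, where $\ell_x$ refers to $X^\pm$. By (\ref{fekete}), $|\phi_x|\le1$.

\smallskip
\emph{Step 3. The sets $\cF$ and $\cR$.}
Let $x\in X^+$, $y\in X^-$ and $h\in p\Z\cap[W,7W]$, and put
\[
 \Theta(m)=\frac{\ell_x(m+h)\,\chi(m+h-2W)\;\ell_y(m)\,\chi(m+2W)}{v^+(x)\,v^-(y)} .
\]
By (G2), $\Theta G_{n,h}$ has gap $\eps/2$. We show that for a suitable $\gamma$
\begin{equation}\label{approx}
 \sup_m\big|\Theta(m)G_{n,h}(m)-(r^{\omega_0,n}\phi_y)(m)\,(f^{\omega_0}\phi_x)(m+h)\big|\longrightarrow0
\end{equation}
as $W\to\infty$, uniformly in $n,h,x,y$. If $m\in I^-$ and $m+h\in I^+$, the two terms are equal, because $\tau$ cancels. For all other $m$ the second term is zero, and we must estimate the first.

There are points $m^\pm\in(j+p\Z)\setminus X^\pm$ with $|m^\pm\mp2W|\le p(N+1)$. By (\ref{fekete}) and (\ref{u}),
\begin{align*}
 v^+(x)v^-(y)&\ge|\ell_x(m^+)\ell_y(m^-)|\,v^+(m^+)v^-(m^-)\\
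 &\ge|\ell_x(m^+)\ell_y(m^-)|\,\sinc(p\gamma)^{2W}e^{-o(W)} .
\end{align*}
By (\ref{fact}), $|\ell_x(z)/\ell_x(m^+)|\le(2e/\gamma)^{\gamma W}(1+|z-2W|/W)^{\gamma W}$, and similarly for $\ell_y$. Put $b(s)=|\sinc(\eps s/4)|(1+|s|)^\gamma$.

Fix $\eta>0$ such that $3\eta<-\log\sinc(\eps/4)$ and $3\eta<|s_m|$ for all $m\in J_0\setminus J$. We now take $\gamma$ so small that $b\le e^\eta$, that $b(s)\le e^\eta\sinc(\eps/4)$ for $|s|\ge1$, and that the preceding estimates give, for large $W$,
\[
 |\Theta(m)|\le e^{\eta W}\,b\Big(\frac{m+h-2W}W\Big)^W b\Big(\frac{m+2W}W\Big)^W .
\]
Since $b(s)\to0$ as $|s|\to\infty$ and $|G_{n,h}|\le e^{7AW}$, there is a constant $C_1$ such that $|\Theta G_{n,h}|\le e^{-W}$ for $|m|\ge C_1W$. For $|m|<C_1W$, (\ref{u}) gives $|G_{n,h}(m)|\le1_{J_0}(m)e^{s_mh+o(W)}$. There the product is at most $e^{(3\eta+s_m+o(1))W}$ if $m\in J_0\setminus J$. It is at most $e^{(3\eta+o(1))W}\sinc(\eps/4)^W$ if $m\in J$ and either $m\notin I^-$ or $m+h\notin I^+$. This proves (\ref{approx}).

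From now on limits in $W$ are taken along a fixed free ultrafilter, so we may regard $j$ as constant. Consider all pointwise limits
\[
 \lim_W\,(f^{\omega_0}\phi_x)(\cdot+k^+)\qquad\text{and}\qquad
 \lim_W\,(r^{\omega_0,n}\phi_y)(\cdot+k^-),
\]
where $x\in X^+$, $y\in X^-$, $n\in\Z$ and $k^\pm\in p\Z$ may depend on $W$, and $|k^\pm\mp2W|\le W+p$. Let $\cF$, respectively $\cR$, be the smallest closed $p\Z$-invariant set containing $0$ and the limits of the first, respectively second, kind. Apply (\ref{approx}) with $h=k^+-k^-+k$ for fixed $k\in p\Z$. Together with (G1) it shows that $\Phi\Psi$ has gap $\eps/2$ for all $\Phi\in\cF$ and $\Psi\in\cR$.

\smallskip
\emph{Step 4. Supports.}
We claim that every Borel set of full measure contains points $\omega^+$ and $\omega^-$ with the following property. For each sign there is a family of sequences $\phi_i^\pm$ such that
\begin{equation}\label{member}
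 f^{\omega^+}\phi_i^+\in\cF,\qquad r^{\omega^-,n}\phi_i^-\in\cR\quad(n\in\Z),
\end{equation}
and the union $J^\pm$ of the supports of the $\phi_i^\pm$ is $p$-periodic and contains $j$.

The argument is the same for both signs, and we take the plus sign. By Lemma \ref{lagr},
\[
 \sum_{x\in X^+}\ \sum_{x'\in X^+}\frac{\Sigma(x')^2}{1+(x-x')^2}\le4\pi^2N .
\]
So the inner sum exceeds $8\pi^2p$ for at most $N/(2p)$ points $x$. In view of (\ref{share}), for large $W$ at least $\gamma W/(3p)$ points $x\in X^+\cap(j+p\Z)$ satisfy $|x-2W|\le W-\sqrt W$ and
\begin{equation}\label{good}
 \Sigma(x')^2\le8\pi^2p\,(1+(x-x')^2),\qquad x'\in X^+ .
\end{equation}
Let $\Omega'$ be a compact subset of the given set with $\PP(\Omega')>1-\gamma/30$, and let $U$ be any open neighbourhood of $\Omega'$. As $\omega_0$ is generic, for large $W$ fewer than $\gamma W/(3p)$ numbers $k\in p\Z\cap[-4W,4W]$ satisfy $T^k\omega_0\notin U$. We can therefore choose one of the above points $x=x_W$ so that, with $k=x-j$, the limit $\omega^+=\lim T^k\omega_0$ lies in $\Omega'$.

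Let $X=\lim(X^+-k)$, and for $i\in X$ let $\phi_i^+=\lim\phi_{i+k}(\cdot+k)$. Then (\ref{member}) holds by continuity. Moreover $j\in X$, $\phi_i^+(i)=1$, and $\phi_i^+=0$ on $X\setminus\{i\}$. In particular $X\subseteq J^+$.

Suppose that $\phi_i^+(m)\ne0$, and let $m'\in(m+p\Z)\setminus X$. For large $W$ both $m+k$ and $m'+k$ lie in $I^+$. By (\ref{good}) and Lemma \ref{lagr}, the moduli of $\ell_{i+k}$ at these points stay bounded away from $0$ and $\infty$. So does the quotient of the two values of $v^+$, by (\ref{u}) and because $\chi'/\chi$ is bounded on $[-W,W]$ uniformly in $W$. Hence $\phi_i^+(m')\ne0$. This shows that $J^+$ is $p$-periodic.

\smallskip
\emph{Step 5. Conclusion.}
Since $j\in J_0$ and $\PP$ is ergodic, for almost every $\omega$ the class $j+p\Z$ meets $D(\omega)$ and the support of some $r^{\omega,n}$. By Step 4, the Borel set of all $\omega$ for which $C(\omega)=D(\omega)^\cR$ meets $j+p\Z$ intersects every set of full measure. Being $T^p$-invariant, it has measure one. By Lemma \ref{rigid}, $\tilde D(\omega)=C(\omega)^\cF$ is almost surely periodic. Finally, $\osc_p(D(\omega))$ is almost surely equal to a constant.

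Choose $\omega=\omega^+$ in Step 4 so that all these statements hold, and drop $\omega$ from $D$, $C$ and $\tilde D$. The sequences $f^\omega\phi_i^+\in\cF$ are supported in $D$, so they vanish on $C$. Hence $D\cap J^+\subseteq\tilde D$. The set $B=J^+\setminus\tilde D$ is thus periodic, disjoint from $D$, and contains $C\cap J^+$.

Take $\Psi\in\cR$ which vanishes on $D$ and is non-zero at a point $m\in j+p\Z$. Take $m'\in D\cap(j+p\Z)$ and $i$ with $\phi_i^+(m')\ne0$, and put $h=m'-m$. The sequence $\Psi(\cdot-h)f^\omega\phi_i^+$ is non-zero, has gap $\eps/2$, and is supported in
\[
 (C+h)\cap D\cap J^+\subseteq D\cap(B+h).
\]
By Lemma \ref{extra}, $d(D\cap(B+h))\ge\delta_0$, where $\delta_0>0$ depends only on $\eps$. Since $D\cap B=\emptyset$, the lemma follows.
\end{proof}

\section{{\bf Proof of the finite duality theorem}}

\begin{proof}[Proof of Theorem \ref{finite}]
Suppose that the theorem fails for some $\eps$. Then for every $k\in\N$ there are an $(\eps,L)$-pair $F,R$ with $L\ge k$ and integers $m_0,h_0$ such that
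\begin{equation}\label{contra}
 h_0\in k!\,\Z,\qquad|h_0|\le L/k,\qquad|R(m_0)F(m_0+h_0)|>e^{-L/k}.
\end{equation}
All these objects depend on $k$. Write $G_h=R\,F(\cdot+h)$.

\smallskip
\emph{Step 1. Multiplication by polynomials.}
We have $|\check G_h(\zeta)|\le(2L+1)e^{L|\operatorname{Im}\zeta|}$. Combine this with (\ref{pair}) by the two-constants theorem in each half-plane. We obtain $\rho=\rho(\eps)>0$ such that, for large $k$, $|\check G_h(\zeta)|\le e^{-\eps L/2}$ for all complex $\zeta$ within distance $\rho$ of $[-\eps/2,\eps/2]$.

Fix $0<\gamma<\min(\rho,1)$ with $(4e/\gamma)^\gamma\le e^{\eps/10}$. This number depends only on $\eps$. Put $N=\lfloor\gamma L\rfloor$. Let $Q$ be a monic polynomial of degree $n<N$ whose zeros are distinct integers in $[-L,L]$. Its $i$-th coefficient is at most $\binom niL^{n-i}$ in modulus, and $\sum_i\binom niL^{n-i}i!\rho^{-i}\le(2L)^n$. So Cauchy's estimates give
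\begin{equation}\label{upper}
 \Big|\sum_mQ(m)G_h(m)e^{imt}\Big|\le(2L)^ne^{-\eps L/2},\qquad|t|\le\eps/2 .
\end{equation}
By (\ref{fact}), every integer $m\in[-L,L]$ with $Q(m)\ne0$ satisfies
\begin{equation}\label{lower}
 (2L)^ne^{-\eps L/10}\le|Q(m)|\le(2L)^n .
\end{equation}

For large $k$ there are at least $N$ points at which $|G_{h_0}|\ge e^{-\eps L/5}$. Otherwise let $Q$ vanish at all such points except $m_0$. Then (\ref{contra}), (\ref{upper}) and (\ref{lower}) would give
\[
 e^{-\eps L/10-L/k}\le e^{-\eps L/2}+(2L+1)e^{-\eps L/5},
\]
which is false for large $k$.

\smallskip
\emph{Step 2. Envelopes.}
For $p,A\in\N$ put
\[
 w(m)=\max_{h\in p\Z}|F(m+h)|e^{-A|h|},\qquad v=|R|\,w ,
\]
and let $h(m)$ be a point where the maximum is attained. We have
\begin{equation}\label{lip}
 w(m+h)\le e^{A|h|}w(m),\qquad h\in p\Z .
\end{equation}
Let $k$ be large in terms of $p$ and $A$. Then $v\ge e^{-A|h_0|}|G_{h_0}|\ge e^{-\eps L/4}$ at $N$ points at least. Let $X$ be a Fekete set of size $N$ for $v$. For the finitely many remaining $k$ put $X=\emptyset$. For $n\in X$ and $h\in p\Z$ define
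\[
 g_{n,h}=\ell_n\,G_h\,e^{-A|h|}/v(n).
\]
By (\ref{fekete}), $|g_{n,h}|\le1$. Write $\ell_n=Q/Q(n)$ with $Q$ monic of degree $N-1$. One of the $N$ points just mentioned is not a zero of $Q$. So (\ref{fekete}) and (\ref{lower}) imply $|Q(n)|v(n)\ge(2L)^{N-1}e^{-\eps L/10-\eps L/4}$, and (\ref{upper}) yields
\begin{equation}\label{small}
 |\check g_{n,h}(t)|\le e^{-\eps L/10},\qquad|t|\le\eps/2 .
\end{equation}

\smallskip
\emph{Step 3. Choice of $A$.}
We claim that for each $p$ there are $H,A_1\in\N$ with the following property. For every $A_0$ and all sufficiently large $k$ there is an integer $A\in[A_0,A_0+A_1]$ such that
\begin{equation}\label{near}
 |h(n)|\le H\quad\text{for at least half of the points }n\in X .
\end{equation}

First, there is $H$ such that every finitely supported $g$ with $|g|\le|g(0)|=1$ and $|\check g|\le1/H$ on $[-\eps/2,\eps/2]$ satisfies $|g|\ge1/H$ at more than $p$ points of $[-H/2,H/2]$. Otherwise (G1) would produce a non-zero sequence with a gap and at most $p$ non-zero terms, which is impossible.

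Call $n$ \emph{bad for $A$} if $n\in X$, $|\Sigma(n)|\le2\pi$ and $|h(n)|>H$. Let $n$ be bad and put $h=h(n)$. Then $|g_{n,h}(n)|=1$. By (\ref{small}), for large $k$ there are distinct points $m,m'$ within distance $H/2$ of $n$, congruent modulo $p$, at which $|g_{n,h}|\ge1/H$. Now
\[
 |g_{n,h}(m)|=\frac{|\ell_n(m)R(m)|\,w(m)}{v(n)}\cdot\frac{|F(m+h)|e^{-A|h|}}{w(m)},
\]
and both factors are at most one. So both lie in $[1/H,1]$, and the same holds at $m'$. Label the two points so that $m'-m$ has the sign of $h$, and put $l=|m'-m|$. As $l<|h|$,
\[
 e^{Al}w(m)\ge w(m')\ge|F(m+h)|e^{-A(|h|-l)}\ge e^{Al}w(m)/H .
\]
Comparing the first factors at $m$ and $m'$ and using Lemma \ref{lagr}, we find
\[
 \Big|A-\frac1l\log\Big|\frac{R(m)}{R(m')}\Big|\Big|\le C'_H ,
\]
where $C'_H$ depends only on $H$.

The sequence $R$ does not depend on $A$, and for given $n$ there are at most $(H+1)^2$ possible pairs $m,m'$. Hence each $n\in[-L,L]$ is bad for at most $C''_H=(H+1)^2(2C'_H+1)$ of the integers $A\in[A_0,A_0+A_1]$. If $A_1\ge20C''_H/\gamma$, then one of these integers has at most $N/4$ bad points. By Lemma \ref{lagr}, at most $N/4$ points of $X$ satisfy $|\Sigma(n)|>2\pi$. This proves (\ref{near}).

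\smallskip
\emph{Step 4. The limit.}
For all $p,A\in\N$ and $n,m\in\Z$ define
\[
 f(n)=\frac{F(n)}{w(n)},\qquad\vartheta(n)=\log\frac{w(n+p)}{w(n)},\qquad
 r_m(n)=\frac{(\ell_nRw)(n+m)}{v(n)} .
\]
Here $f(n)=\vartheta(n)=0$ if $w(n)=0$, and $r_m(n)=0$ if $n\notin X$. We have $|f|,|r_m|\le1$ and $|\vartheta|\le Ap$. For each $n$ the list of these numbers, over all $p,A,m$, is a point of a compact metric space $Y$. The $k$-th pair thus defines a point $\omega_k\in Y^\Z$.

Let $T$ be the shift. Along a subsequence the averages of the point masses at $T^n\omega_k$, $|n|\le L$, converge to a $T$-invariant probability measure $\PP$. Let $\Omega$ be its support. The coordinates at $n=0$ are continuous functions on $\Omega$, which we again denote by $f,\vartheta,r_m$.

Fix $p$ and $A$. At the point $T^n\omega_k$ the sequence in condition (i) of Lemma \ref{model} equals $e^{A|h|}g_{n,h}(n+\cdot)$ if $n\in X$, and zero otherwise. Each point of $\Omega$ is a limit of such points with $k\to\infty$. So (\ref{small}), (G1) and $FR=0$ show that (i) holds on $\Omega$ with gap $\eps/2$. Let $\delta_0$ be the corresponding constant, and let $D_{p,A}$ be the random set of that lemma.

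Now let $A_0\in\N$ and $p=A_0!$. By Step 3, some fixed $A\ge A_0$ satisfies (\ref{near}) for infinitely many $k$ of the subsequence. For $n\in X$ we have $|r_0(n)|=1$, and (\ref{lip}) gives $|f(n+h(n))|=1$. Therefore the closed set
\[
 \big\{|r_0|=1\big\}\cap\bigcup_{h\in p\Z,\ |h|\le H}\big\{|f\circ T^h|=1\big\}
\]
has measure at least $\gamma/4$. Every $T^p$-ergodic component of $\PP$ which charges this set satisfies condition (ii). Lemma \ref{model} gives
\begin{equation}\label{osc}
 \int\osc_p(D_{p,A})\,d\PP\ge\gamma\delta_0/4 ,
\end{equation}
and the right side does not depend on $A_0$.

\smallskip
\emph{Step 5. The contradiction.}
The envelope $w$ decreases when $A$ increases or $p$ is replaced by a multiple. So the sets $D_{p,A}$ increase under these operations. Let $D_\infty$ be their union. For $p=A_0!$ and $A\ge A_0$,
\begin{equation}\label{last}
 \osc_p(D_{p,A})\le\osc_p(D_\infty)+d(D_\infty\setminus D_{p,A_0}).
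\end{equation}
The last term has expectation $\PP(0\in D_\infty\setminus D_{p,A_0})$, which tends to zero as $A_0\to\infty$.

Almost surely, $B\mapsto d(D_\infty\cap B)$ is an additive function of the periodic set $B$ which is dominated by $d(B)$. It is therefore given by a density $\varphi$ with respect to the Haar measure of the profinite completion $\widehat\Z$. Translation is continuous in $L^1(\widehat\Z)$, so
\[
 \osc_p(D_\infty)\le\sup_{h\in p\Z}\|\varphi(\cdot+h)-\varphi\|_1\longrightarrow0
 \qquad(A_0\to\infty).
\]
By dominated convergence the expectation of the right side of (\ref{last}) tends to zero. This contradicts (\ref{osc}).
\end{proof}

\section{{\bf Zeros of Fourier coefficients}}

\begin{theorem}\label{zeros}
For every compact $K\subseteq\T$ and every $\eta>0$ there is $p\in\N$ with the following property. Let $\nu$ be a distribution supported by $K$, let $Z=\{n:\hat\nu(n)=0\}$, and let $P$ be the union of the classes modulo $p$ which are not contained in $Z$. Then
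\[
 d^*(Z\cap P)\le\lambda(K)\,d(P)+\eta .
\]
\end{theorem}

To apply Theorem \ref{finite} we need a supply of sequences $R$. It comes from a dimension count.

\begin{lemma}\label{dim}
For compact $K$ and $\eta>0$ there is $\eps$ with the following property. If $I$ is an interval of $L$ integers and $L$ is large, then $\ell^2(I)$ has a subspace of codimension at most $(\lambda(K)+\eta)L$ whose unit vectors $R$ satisfy $|\check R|\le e^{-\eps L}$ on $K+[-\eps,\eps]$.
\end{lemma}

\begin{proof}
Choose $0<\rho<1$ so that the finite union of arcs $U=K+[-2\rho,2\rho]$ satisfies $(1+\rho)\lambda(U)<\lambda(K)+\eta$. Put $s=\lfloor\rho L/2\rfloor$, $N=L+2s$, $t_j=2\pi j/N$ and
\[
 \kappa(t)=\cos^{2s}(t/2)\sum_{\operatorname{dist}(m,I)\le s}e^{imt}.
\]
The coefficient of $e_m$ in $\kappa$ is one if $m\in I$, and zero if $\operatorname{dist}(m,I)>2s$. Hence
\[
 \check R(t)=\frac1N\sum_{j=0}^{N-1}\check R(t_j)\,\kappa(t-t_j),\qquad R\in\ell^2(I).
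\]
Impose the conditions $\check R(t_j)=0$ for $t_j\in U$. There are $\lambda(U)N+O(1)$ of them. A unit vector which satisfies them has $|\check R|\le N\sqrt L\cos^{2s}(\rho/2)$ on $K+[-\rho,\rho]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{zeros}]
Smoothing as in the proof of Theorem \ref{sep} enlarges $K$ by an arbitrarily small amount. It therefore suffices to treat measures $\nu$ of norm at most one. Put $F=\hat\nu$. Take $\eps$ from Lemma \ref{dim} for $\eta/2$, and then $p$ and $c$ from Theorem \ref{finite}. Suppose that
\[
 |Z\cap P\cap I|\ge(\lambda(K)d(P)+\eta)L,\qquad L=|I|,
\]
for all $I$ in a long family.

Let $V_I$ consist of those members of the subspace in Lemma \ref{dim} which are supported in $Z$. Since $Z\supseteq\Z\setminus P$,
\[
 \dim V_I\ge|Z\cap I|-(\lambda(K)+\eta/2)L
 \ge\big((1-\lambda(K))(1-d(P))+\eta/2-o(1)\big)L .
\]
On the other hand $\dim V_I=\sum_{m\in I}a(m)$, where $a(m)$ is the maximum of $|R(m)|^2$ over the unit vectors $R\in V_I$. For such a vector
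\[
 |R(m)|\le\int|\check R|\,d\lambda\le\sqrt{1-\lambda(K)}+e^{-\eps L}.
\]
So the points of $I\setminus P$ contribute at most $((1-\lambda(K))(1-d(P))+o(1))L$ to the sum. For large $L$ there are consequently $m_I\in I\cap P$ and a unit vector $R_I\in V_I$ with $|R_I(m_I)|^2\ge\eta/4$.

We have $R_IF=0$ and
\[
 \sum_mR_I(m)F(m+h)e^{imt}=\int\check R_I(s+t)\,e^{ihs}\,d\nu(s).
\]
After a common translation, $F$ and $R_I$ thus form an $(\eps,L)$-pair. Let $B_I$ be the union of the classes modulo $p$ which contain a point $m$ with $|m-m_I|\le cL/2$ and $|R_I(m)|\ge e^{-cL/2}$. Theorem \ref{finite} shows that
\begin{equation}\label{tiny}
 |F(n)|\le e^{-cL/2}\qquad\text{if }n\in B_I,\ |n-m_I|\le cL/2 .
\end{equation}

There are only finitely many possibilities for $B_I$ and for the class of $m_I$. After passing to a long subfamily we may assume that $B_I=B$ and that this class is fixed. The class lies in $P$, so it contains a point $n_0$ with $F(n_0)\ne0$.

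Let $R$ be a pointwise limit of a subsequence of the translates $R_I(\cdot+m_I-n_0)$. Then $\|R\|_2\le1$, $R$ is supported in $B$, and $R(n_0)\ne0$. By (G1), $g=RF$ has gap $\eps$. By (\ref{tiny}), $|g|\le e^{-c|I|/2}$ on $\{n\in I:|n-m_I|\le c|I|/2\}$ for every $I$ of the subfamily. These subintervals again form a long family, so $g=0$ by Lemma \ref{beur}. But $g(n_0)\ne0$.
\end{proof}

\begin{corollary}\label{sml}
Let $\nu$ be a distribution supported by a compact set $K$, and let $Z$ be the zero set of $\hat\nu$. Let $Z_0$ be the union of all progressions contained in $Z$. Then $d^*(Z\setminus Z_0)\le\lambda(K)$. In particular, if $\lambda(K)=0$, then $Z$ is a union of progressions and a set of density zero.
\end{corollary}

\begin{proof}
For every $\eta$ the set $Z\cap P$ of Theorem \ref{zeros} contains $Z\setminus Z_0$.
\end{proof}

\section{{\bf Prediction from an incomplete past}}

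For $S\subseteq\Z$ put
\[
 \beta(S)=\inf\big\{d^*(S\cap P)/d(P):P\text{ periodic and non-empty}\big\}.
\]

\begin{theorem}\label{pred}
Let $S\subseteq\Z$.

{\rm(i)} If a multivariate stationary sequence has spectral measure $\mu$ and spectrum $K$, and $\lambda(K)<\beta(S)$, then $\cM_\mu(S)=L^2(\mu)$.

{\rm(ii)} If $P$ is a progression and $d^*(S\cap P)/d(P)<a<1$, then there is a finite union of arcs $K$ with $\lambda(K)=a$ such that $\cM_\mu(S)\ne L^2(\mu)$ for $d\mu=1_K\,d\lambda$.
\end{theorem}

\begin{proof}
(i) Suppose that $(\mu,S)$ has an annihilator $\nu\ne0$. Since $\beta(S)\le1$, there is a point $t_0\notin K$, and the sequence $\hat\nu(n)e^{-int_0}$ has a gap. By Lemma \ref{extra} there is $\delta'>0$ such that every periodic set containing the support of $\hat\nu$ has density at least $\delta'$. Apply Theorem \ref{zeros} with $\eta<(\beta(S)-\lambda(K))\delta'$. As $S\subseteq Z$, we get
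\[
 \beta(S)\,d(P)\le d^*(Z\cap P)\le\lambda(K)\,d(P)+\eta ,
\]
which contradicts $d(P)\ge\delta'$.

(ii) Let $P=j+p\Z$ and $S'=\{k:j+pk\in S\}$. Then $d^*(S')=p\,d^*(S\cap P)<a$. The Beurling--Malliavin theorem \cite{BM,Ko} states that the $e_k$, $k\in S'$, are not complete in $L^2$ of an arc whose measure exceeds $d^*(S')$. So there is a non-zero square integrable function $g$, supported by a closed arc $K_0$ of measure $a$, with $\int ge_k\,d\lambda=0$ for $k\in S'$. The function $e^{-ijt}g(pt)$ annihilates all $e_n$ with $n\in S$. It is supported by $K=\{t:pt\in K_0\}$, and $\lambda(K)=a$.
\end{proof}

\begin{corollary}\label{past}
Let $S$ be a set of negative integers. For a progression $P$ put
\[
 \sigma_P=\liminf_{N\to\infty}\frac{|S\cap P\cap[-N,-1]|}{d(P)\,N},
 \qquad\text{and let}\qqu\sigma=\inf_P\sigma_P .
\]
Every multivariate stationary sequence whose spectrum has measure less than $\sigma$ is predicted without error from $S$, at all times.

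Assume in addition that for each $P$
\begin{equation}\label{reg}
 |S\cap P\cap[-N,-1]|=\sigma_P\,d(P)\,N+O_P(N/\log^2N).
\end{equation}
Then for every $a\in(\sigma,1)$ there is a univariate stationary sequence with bounded spectral density and spectrum of measure $a$ which is not linearly determined by its values on $S$.
\end{corollary}

\begin{proof}
A periodic set is a finite disjoint union of progressions, and lower density is superadditive. Hence $\beta(S)\ge\sigma$, and Theorem \ref{pred}(i) applies.

Assume (\ref{reg}) and let $\eta>0$. Let $I$ be an interval with $|S\cap P\cap I|\ge(\sigma_Pd(P)+\eta)|I|$, and put $n_I=\max_{n\in I}|n|$. Then $|I|=O(n_I/\log^2n_I)$. Since $\sum1/(n\log^2n)$ converges, no disjoint family of such intervals is long. Thus $d^*(S\cap P)=\sigma_Pd(P)$, and Theorem \ref{pred}(ii) applies.
\end{proof}

\begin{remark}
Let $0<\sigma<1$, and let $S$ consist of the $-n$, $n\in\N$, for which the fractional part of $\sqrt n$ is less than $\sigma$. Then (\ref{reg}) holds with $\sigma_P=\sigma$ for all $P$. So the critical measure of the spectrum is exactly $\sigma$, although the gaps of $S$ grow without bound. If instead we observe at those times $-n$ for which $n$ has an even number of prime factors, counted with multiplicity, then the critical measure is $1/2$, by the prime number theorem for progressions.

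The results of this section concern the closed support of the spectral measure. They make no assertion at the critical value itself. For irregular sets $S$ the two bounds in Theorem \ref{pred} are not claimed to coincide.
\end{remark}

\renewcommand{\refname}{{\bf References}}
\begin{thebibliography}{99}

\bibitem{BFLT} {\sc S.~Bertolini, E.~Florit-Simon, L.~Liehr} and {\sc M.~A.~Taylor}, Universal completeness of exponentials, arXiv:2609.20805.

\bibitem{BM} {\sc A.~Beurling} and {\sc P.~Malliavin}, On the closure of characters and the zeros of entire functions, Acta Math. {\bf 118} (1967), 79--93.

\bibitem{Be} {\sc J.-P.~B\'ezivin}, Une g\'en\'eralisation du th\'eor\`eme de Skolem--Mahler--Lech, Quart. J. Math. Oxford (2) {\bf 40} (1989), 133--138.

\bibitem{BSW} {\sc A.~Borichev, M.~Sodin} and {\sc B.~Weiss}, Spectra of stationary processes on $\mathbb Z$, arXiv:1701.03407.

\bibitem{FK} {\sc M.~Frank} and {\sc L.~Klotz}, A duality method in prediction theory of multivariate stationary sequences, Math. Nachr. {\bf 244} (2002), 64--77.

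\bibitem{Fu} {\sc H.~Furstenberg}, Recurrence in Ergodic Theory and Combinatorial Number Theory, Princeton Univ. Press, 1981.

\bibitem{H} {\sc H.~Helson}, Harmonic Analysis, Addison-Wesley, 1983.

\bibitem{KM} {\sc L.~Klotz} and {\sc C.~M\"adler}, Duality results for a general trigonometric approximation problem, arXiv:1711.07708.

\bibitem{Ko} {\sc P.~Koosis}, The Logarithmic Integral I, II, Cambridge Univ. Press, 1988, 1992.

\bibitem{L} {\sc H.~J.~Landau}, Necessary density conditions for sampling and interpolation of certain entire functions, Acta Math. {\bf 117} (1967), 37--52.

\bibitem{MM} {\sc B.~Matei} and {\sc Y.~Meyer}, Simple quasicrystals are sets of stable sampling, Complex Var. Elliptic Equ. {\bf 55} (2010), 947--964.

\bibitem{MiP} {\sc A.~G.~Miamee} and {\sc M.~Pourahmadi}, Best approximations in $L^p(d\mu)$ and prediction problems of Szeg\H o, Kolmogorov, Yaglom, and Nakazi, J. London Math. Soc. (2) {\bf 38} (1988), 133--145.

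\bibitem{N} {\sc T.~Nakazi}, Two problems in prediction theory, Studia Math. {\bf 78} (1984), 7--14.

\bibitem{OU} {\sc A.~Olevskii} and {\sc A.~Ulanovskii}, Universal sampling and interpolation of band-limited signals, Geom. Funct. Anal. {\bf 18} (2008), 1029--1052.

\bibitem{OU2} {\sc A.~Olevskii} and {\sc A.~Ulanovskii}, Discrete uniqueness sets for functions with spectral gaps, arXiv:1609.04571.

\bibitem{OSW} {\sc B.~Osgood, A.~Siripuram} and {\sc W.~Wu}, Discrete sampling and interpolation: universal sampling sets for discrete bandlimited spaces, arXiv:1204.0992.

\bibitem{T} {\sc T.~Tao}, An uncertainty principle for cyclic groups of prime order, Math. Res. Lett. {\bf 12} (2005), 121--127.

\end{thebibliography}

\end{document}
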